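\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\pa}{\partial}
\newcommand{\HH}{\mathcal H}

\begin{document}

\title[Event-triggered stabilization of the linearized FHN system]
{Event-triggered stabilization of the linearized FitzHugh--Nagumo equation:
a counterexample and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{FitzHugh--Nagumo equation, backstepping, event-triggered control,
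input-to-state stability}

\begin{abstract}
We revisit the event-triggered backstepping control of the linearized
FitzHugh--Nagumo system proposed by Hern\'andez-Santamar\'ia, Majumdar and de
Teresa. The main theorem of their October 2024 preprint is false as stated: for
every value of the threshold parameter, some smooth data never trigger an update
and converge to a nonzero equilibrium. We give a short, self-contained proof of a
corrected theorem, with the same feedback, initial data and decay rates, and with
a uniform dwell time. The sampled term in the threshold is discounted in time, and
the constant in the small-gain condition is changed. Neither correction can be
omitted. We also show that capping the original threshold by a decaying
exponential gives the same conclusion with no small-gain condition.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Motivation}
An event-triggered controller holds its output until the error caused by holding
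it exceeds a threshold. Its analysis has two parts: the updates must not
accumulate, and the error must not destroy the decay produced by the continuous
feedback. Espitia, Karafyllis and Krstic \cite{EKK} approached these questions for
a reaction--diffusion equation through backstepping, input-to-state stability
(ISS) and a small-gain argument. Hern\'andez-Santamar\'ia, Majumdar and de Teresa
\cite{HMT} carried this scheme over to the linearized FitzHugh--Nagumo (FHN)
system, starting from the continuous feedback of \cite{CDM}.

An abstract theory is due to Wakaiki and Sano \cite{WS1}. Building on \cite{LRT},
they derive a dwell time from the compactness of the feedback. Their stability
theorems require a bounded control operator, a feedback acting on finitely many
modes, or periodic monitoring of the trigger, so they do not cover the present
problem. They also point out in \cite{WS2} that a threshold based on the last
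sampled state does not guarantee exponential convergence unless the inter-event
times are bounded above.

Our aim is a simple proof of the stabilization result of \cite{HMT}. The
phenomenon noted in \cite{WS2} does occur for the rule of \cite{HMT}, so the
statement has to be corrected first. All references to \cite{HMT} concern the
arXiv version of October 2024, and we make no assertion about later versions.

\subsection{Setting of the problem}
We consider
\begin{equation}\label{fhn}
\begin{cases}
\pa_t v=\pa_x^2v-av-\rho w&\text{in }(0,\infty)\times(0,1),\\
\pa_t w=\gamma v-\delta w&\text{in }(0,\infty)\times(0,1),\\
v(t,0)=0,\quad v(t,1)=q(t)&\text{in }(0,\infty),
\end{cases}
\end{equation}
with initial data in $\HH=L^2(0,1)\times L^2(0,1)$. The norm of $L^2(0,1)$ is
denoted by $\norm{\cdot}$, and we write
\[
X=(v,w),\qquad V(t)=\norm{v(t)}+\norm{w(t)}.
\]
Let $k$ and $\Pi$ be the backstepping kernel and transformation with damping
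parameter $\lambda$ (see Section~\ref{sec:back}). We assume throughout that
\begin{equation}\label{standing}
\rho,\gamma>0,\qquad 0<a<\delta\le\lambda.
\end{equation}
This contains the setting of \cite{HMT}, where in addition $a<1$, $\lambda>\delta$
and $(\lambda+\pi^2-\delta)^2>4\rho\gamma$. Put
\[
KX=\int_0^1k(1,y)v(y)\,dy,\qquad \kappa=\norm{k(1,\cdot)}.
\]
Given sampling times $0=t_0<t_1<\cdots$, the control and its deviation from the
continuous feedback are
\begin{equation}\label{control}
q(t)=KX(t_j),\qquad d(t)=KX(t_j)-KX(t),\qquad t\in[t_j,t_{j+1}).
\end{equation}
In \cite{HMT}, a parameter $\beta>0$ is fixed and $t_{j+1}$ is the infimum of the
times $t>t_j$ at which
\begin{equation}\label{oldrule}
|d(t)|>\beta\kappa\bigl(V(t)+V(t_j)\bigr).
\end{equation}
If there is no such time, the control is held forever. The main assertion of that
paper is the following.

\begin{claim}[{\cite[Theorem 4.7]{HMT}}]\label{claim}
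Let $\epsilon\in(0,\delta)$ and $2\beta\vartheta_0\kappa\norm{\Pi^{-1}}<1$, where
\begin{equation}\label{oldtheta}
\vartheta_0=\frac{2\pi^2}{(\lambda+\pi^2-\delta)^2-4\rho\gamma}
\Bigl(1+\frac1\epsilon+\frac1{\pi^2+\lambda-\delta+\epsilon}\Bigr).
\end{equation}
Then the closed loop \eqref{fhn}, \eqref{control}, \eqref{oldrule} has a unique
global solution for each datum in $\HH$, and there is $M$, independent of the
datum, such that
\begin{equation}\label{decay}
V(t)\le Me^{-(\delta-\epsilon)t}\,V(0)\qquad\text{for all }t\ge0.
\end{equation}
\end{claim}

\emph{Under the rule \eqref{oldrule}, estimate \eqref{decay} is false for every
$\beta>0$ and every $\epsilon\in(0,\delta)$} (Theorem~\ref{thm:counter}). Hence
Claim~\ref{claim} cannot be proved as it stands. We obtain its full conclusion,
together with a uniform dwell time, in each of two ways.
\begin{itemize}
\item In Theorem~\ref{thm:main}, the term $V(t_j)$ in \eqref{oldrule} is replaced
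by $e^{-\sigma(t-t_j)}V(t_j)$ with $\sigma\ge\delta-\epsilon$, and $\vartheta_0$
is replaced by
\begin{equation}\label{theta}
\vartheta=\frac1{\sqrt3}\Bigl(1+\frac{\sqrt{\gamma(\rho+\gamma)}}{\epsilon}\Bigr).
\end{equation}
No smaller $\sigma$ works. The resulting range of $\beta$ can be narrower than in
Claim~\ref{claim}, but for some coefficients the original range fails for every
$\sigma$.
\item In Corollary~\ref{cor:cap}, the threshold in \eqref{oldrule} is capped by a
multiple of $e^{-(\delta-\epsilon)t}V(0)$. Then every $\beta>0$ is allowed.
\end{itemize}

The proof rests on two observations. First, subtracting an equilibrium gives a
closed formula for the solution between events. This formula yields
well-posedness, the dwell time and the counterexample. For the dwell time we use
the adjoint semigroup as in \cite[Lemma 3.5]{WS1}, in place of the growth estimate
and Fourier truncation of \cite[Lemma 4.2 and Theorem 4.3]{HMT}. Second, once the
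response of a scalar heat equation to $d$ is subtracted from the target system,
the coupling terms cancel in a weighted energy. This gives ISS without the
eigenvalues, explicit matrix exponentials and discriminant condition of
\cite[Proposition 4.5]{HMT}.

The remaining tools are also known. Splitting off the boundary input and
estimating sine coefficients are standard in the ISS theory of parabolic
equations; see \cite{ZZ} and \cite{KK}, respectively. The small-gain step follows
\cite{EKK,HMT}, and exponentially decaying triggering conditions appear in finite
dimension in \cite{MAT,SDJ}. Beyond elementary analysis, we use without proof only
two textbook facts on semigroups, stated in Section~\ref{sec:wp}.

\subsection{Outline of the paper}
Section~\ref{sec:back} derives the target system, and Section~\ref{sec:wp} solves
\eqref{fhn} between two events. The corrected rule, the dwell time and the
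stabilization theorem are in Section~\ref{sec:stab}. Section~\ref{sec:counter}
contains the counterexamples.

\section{Backstepping with a sampled control}\label{sec:back}
We recall the classical construction \cite{KS}. On $0\le y\le x\le1$, let
\begin{equation}\label{kernel}
k(x,y)=-2y\sum_{n\ge0}\Bigl(\frac{\lambda-a}4\Bigr)^{n+1}
\frac{(x^2-y^2)^n}{n!\,(n+1)!}.
\end{equation}
This function is smooth and nonpositive. Termwise differentiation gives
\[
\pa_x^2k-\pa_y^2k=(\lambda-a)k,\qquad k(x,0)=0,\qquad
k(x,x)=-\tfrac12(\lambda-a)x.
\]
In particular $k(1,1)\ne0$, so $\kappa>0$. The Volterra transformation
\[
(\Pi f)(x)=f(x)-\int_0^xk(x,y)f(y)\,dy
\]
is bounded on $L^2(0,1)$, and its Neumann series provides a bounded inverse. If
$f\in H^2(0,1)$ and $f(0)=0$, two integrations by parts show that
\[
(\Pi f)''-\Pi(f'')
=-2f(x)\frac{d}{dx}k(x,x)-\int_0^x(\pa_x^2k-\pa_y^2k)(x,y)f(y)\,dy
=(\lambda-a)\Pi f.
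\]
Therefore, if $(v,w)$ solves \eqref{fhn}, \eqref{control} in the sense of the next
section, then between sampling times $(u,z)=(\Pi v,\Pi w)$ solves
\begin{equation}\label{target}
\begin{cases}
\pa_tu=\pa_x^2u-\lambda u-\rho z,\\
\pa_tz=\gamma u-\delta z,\\
u(t,0)=0,\quad u(t,1)=d(t).
\end{cases}
\end{equation}

\section{Well-posedness between events}\label{sec:wp}
By a \emph{solution} we mean a continuous $\HH$-valued function $X=(v,w)$ which,
away from the sampling times, is of class $C^1$, has $v(t)\in H^2(0,1)$ and
satisfies \eqref{fhn}.

We equip $\HH$ with the Hilbert norm
$\norm{(f,g)}_\HH^2=\norm f^2+\frac\rho\gamma\norm g^2$. It satisfies
\begin{equation}\label{norms}
\norm f+\norm g\le\sqrt{1+\gamma/\rho}\;\norm{(f,g)}_\HH,\qquad
\norm{(f,g)}_\HH\le\sqrt{1+\rho/\gamma}\,\bigl(\norm f+\norm g\bigr).
\end{equation}
Define
\[
A(v,w)=(v''-av-\rho w,\ \gamma v-\delta w),\qquad
\mathcal D(A)=(H^2\cap H_0^1)(0,1)\times L^2(0,1).
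\]
We need two standard facts about Hilbert spaces \cite{Pazy}. A bounded
perturbation of a nonpositive self-adjoint operator generates an analytic
semigroup, and the adjoint of a strongly continuous semigroup is strongly
continuous. The first applies to $A$, a bounded perturbation of
$(v,w)\mapsto(v'',0)$. By the choice of the weight, the coupling terms cancel in
\begin{equation}\label{energy}
\langle AX,X\rangle_\HH=-\norm{v'}^2-a\norm v^2-\delta\tfrac\rho\gamma\norm w^2,
\qquad X\in\mathcal D(A),
\end{equation}
and so $\norm{e^{tA}}_{\mathcal L(\HH)}\le e^{-at}$.

For the constant control $q=1$, system \eqref{fhn} has the equilibrium
\[
X_*=\Bigl(h,\frac\gamma\delta h\Bigr),\qquad
h(x)=\frac{\sinh\mu x}{\sinh\mu},\qquad \mu=\sqrt{a+\rho\gamma/\delta}.
\]

\begin{prop}\label{prop:wp}
For any $X(t_j)\in\HH$ and any constant control $q$, system \eqref{fhn} has
exactly one solution on $[t_j,\infty)$, namely
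\begin{equation}\label{hold}
X(t_j+s)=qX_*+e^{sA}\bigl(X(t_j)-qX_*\bigr),\qquad s\ge0.
\end{equation}
The same holds on every interval $[t_j,T]$.
\end{prop}

\begin{proof}
The function $X$ is a solution if and only if $Y=X-qX_*$ is continuous and is a
classical solution of $\dot Y=AY$ for $t>t_j$. As the semigroup is analytic, this
problem has the unique solution $Y(t_j+s)=e^{sA}Y(t_j)$ for every $Y(t_j)\in\HH$.
\end{proof}

\begin{rem}
These solutions coincide with those of \cite{HMT}. Integrating \eqref{energy}
along $Y$ gives $v\in L^2(t_j,T;H^1(0,1))$ for finite $T$. Weak solutions are also
unique, because the $n$th sine coefficients of the difference of two of them solve
a homogeneous linear $2\times2$ ODE with zero data.
\end{rem}

\section{Exponential stabilizability}\label{sec:stab}

\subsection{The triggering rule}
\begin{defn}\label{def:rule}
Let $\beta>0$, $\sigma\ge0$ and $t_0=0$. Given $t_j$ and $X(t_j)$, compute $d$ and
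$V$ along the solution \eqref{hold} with $q=KX(t_j)$, and set
\begin{equation}\label{rule}
t_{j+1}=\inf\Bigl\{t>t_j:\ |d(t)|>\beta\kappa
\bigl(V(t)+e^{-\sigma(t-t_j)}V(t_j)\bigr)\Bigr\}.
\end{equation}
If the set is empty, then $t_{j+1}=\infty$ and there are no further events.
\end{defn}

The choice $\sigma=0$ is exactly the rule \eqref{oldrule} of
\cite[Definition 4.1]{HMT}.

\subsection{Absence of Zeno behavior}
\begin{lem}\label{lem:dwell}
There is a function $\omega\ge0$, independent of $t_j$ and $X(t_j)$, such that
$\omega(s)\to0$ as $s\to0$ and, along \eqref{hold} with $q=KX(t_j)$,
\[
|d(t_j+s)|\le\omega(s)V(t_j),\qquad s\ge0.
\]
\end{lem}

\begin{proof}
Let $G=(k(1,\cdot),0)$, so that $KX=\langle X,G\rangle_\HH$. The vector
$Y_j=X(t_j)-(KX(t_j))X_*$ satisfies $\norm{Y_j}_\HH\le c_0V(t_j)$ for a fixed
constant $c_0$. By \eqref{hold},
\[
d(t_j+s)=\langle Y_j-e^{sA}Y_j,G\rangle_\HH
=\langle Y_j,\,G-(e^{sA})^*G\rangle_\HH .
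\]
Take $\omega(s)=c_0\norm{G-(e^{sA})^*G}_\HH$.
\end{proof}

\begin{cor}\label{cor:global}
Let $\beta>0$ and $\sigma\ge0$. For each datum in $\HH$, the closed loop
\eqref{fhn}, \eqref{control}, \eqref{rule} has a unique solution on $[0,\infty)$.
Moreover, $t_{j+1}-t_j\ge\tau$ for some $\tau>0$ independent of $j$ and of the
datum.
\end{cor}

\begin{proof}
Choose $\tau>0$ such that $e^{\sigma s}\omega(s)\le\beta\kappa$ on $[0,\tau]$. By
Lemma~\ref{lem:dwell}, the set in \eqref{rule} does not meet $(t_j,t_j+\tau]$.
Thus \eqref{hold} and \eqref{rule} determine the solution on successive intervals
of length at least $\tau$, and these cover $[0,\infty)$.
\end{proof}

\subsection{Stability analysis}
From now on $\epsilon\in(0,\delta]$ and $\nu=\delta-\epsilon$. The next estimate
does not depend on how the sampling times are selected.

\begin{prop}[Input-to-state stability]\label{prop:iss}
Let $X$ solve \eqref{fhn}, \eqref{control} on $[0,T]$ with finitely many sampling
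times, and let $D=\sup_{0\le s\le T}e^{\nu s}|d(s)|$. Then
\begin{equation}\label{iss}
e^{\nu t}V(t)\le\norm{\Pi^{-1}}\bigl(C\norm\Pi\,V(0)+\vartheta D\bigr),
\qquad 0\le t\le T,
\end{equation}
where $C=(\rho+\gamma)/\sqrt{\rho\gamma}$ and $\vartheta$ is given by
\eqref{theta}.
\end{prop}

\begin{proof}
Let $u_n,z_n$ be the coefficients of $u=\Pi v$ and $z=\Pi w$ in the orthonormal
basis $\phi_n(x)=\sqrt2\sin n\pi x$, $n\ge1$, and put $\alpha_n=n^2\pi^2+\lambda$.
These coefficients are continuous. Away from the sampling times, \eqref{target}
gives
\[
\dot u_n=-\alpha_nu_n-\rho z_n-\phi_n'(1)\,d,\qquad
\dot z_n=\gamma u_n-\delta z_n.
\]
We remove the boundary input by means of
$p_n(t)=-\phi_n'(1)\int_0^te^{-\alpha_n(t-s)}d(s)\,ds$. Since
$|\phi_n'(1)|=\sqrt2\,n\pi$ and $\alpha_n-\nu\ge n^2\pi^2$,
\begin{equation}\label{pn}
e^{\nu t}|p_n(t)|\le\frac{\sqrt2}{n\pi}\,D.
\end{equation}
The remainder $R_n=(u_n-p_n,z_n)$ solves
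\[
\dot R_n=A_nR_n+(0,\gamma p_n),\qquad
A_n(\xi,\eta)=(-\alpha_n\xi-\rho\eta,\ \gamma\xi-\delta\eta).
\]
Give $\mathbb R^2$ the norm $|(\xi,\eta)|^2=\xi^2+\frac\rho\gamma\eta^2$. For
$R=(\xi,\eta)$ we have, as in \eqref{energy},
\[
\langle A_nR,R\rangle=-\alpha_n\xi^2-\delta\tfrac\rho\gamma\eta^2\le-\delta|R|^2 .
\]
Hence $|e^{tA_n}|\le e^{-\delta t}$, and Duhamel's formula and \eqref{pn} give
\begin{equation}\label{rn}
e^{\nu t}|R_n(t)|
\le|R_n(0)|+\sqrt{\rho\gamma}\int_0^te^{-\epsilon(t-s)}e^{\nu s}|p_n(s)|\,ds
\le|R_n(0)|+\frac{\sqrt{\rho\gamma}}\epsilon\,\frac{\sqrt2}{n\pi}\,D.
\end{equation}
Take $\ell^2$ norms in \eqref{pn} and \eqref{rn}, using
$\sum_n2/(n\pi)^2=1/3$. With $p=\sum_np_n\phi_n$, we obtain
\[
e^{\nu t}\norm{p(t)}\le\frac D{\sqrt3},\qquad
e^{\nu t}\norm{(u-p,z)(t)}_\HH
\le\norm{(u,z)(0)}_\HH+\frac{\sqrt{\rho\gamma}}{\epsilon}\,\frac D{\sqrt3}.
\]
By the triangle inequality and \eqref{norms},
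\[
e^{\nu t}\bigl(\norm{u(t)}+\norm{z(t)}\bigr)
\le C\bigl(\norm{u(0)}+\norm{z(0)}\bigr)+\vartheta D.
\]
Returning to $(v,w)=(\Pi^{-1}u,\Pi^{-1}z)$ gives \eqref{iss}.
\end{proof}

We can now prove the corrected form of Claim~\ref{claim}.

\begin{theorem}\label{thm:main}
Assume \eqref{standing}. Let $\epsilon\in(0,\delta]$ and
$\sigma\ge\delta-\epsilon$, let $\vartheta$ be given by \eqref{theta}, and let
$\beta>0$ satisfy
\begin{equation}\label{smallgain}
\Phi:=2\beta\vartheta\kappa\norm{\Pi^{-1}}<1.
\end{equation}
Then, for each datum in $L^2(0,1)\times L^2(0,1)$, the closed loop \eqref{fhn},
\eqref{control}, \eqref{rule} has a unique global solution, with a dwell time
independent of the datum, and
\[
\norm{v(t)}+\norm{w(t)}\le\frac{C\norm\Pi\norm{\Pi^{-1}}}{1-\Phi}\,
e^{-(\delta-\epsilon)t}\bigl(\norm{v(0)}+\norm{w(0)}\bigr),\qquad t\ge0.
\]
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:global}, only the estimate remains. Fix $T>0$ and let
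$S=\max_{0\le t\le T}e^{\nu t}V(t)$. If $t\le T$ lies in $[t_j,t_{j+1})$, then
\eqref{rule} and $\sigma\ge\nu$ give
\begin{equation}\label{key}
e^{\nu t}|d(t)|\le\beta\kappa\bigl(e^{\nu t}V(t)+e^{\nu t_j}V(t_j)\bigr)
\le2\beta\kappa S.
\end{equation}
By \eqref{iss}, $S\le C\norm\Pi\norm{\Pi^{-1}}V(0)+\Phi S$. The estimate follows,
since $S$ is finite, $\Phi<1$ and $T$ is arbitrary.
\end{proof}

\begin{rem}\label{rem:gap}
In \cite{HMT}, the bound $e^{\nu t}|d(t)|\le2\beta\kappa S$ is asserted for
$\sigma=0$ and $\nu>0$. This overlooks the factor $e^{\nu(t-t_j)}$, which need not
be bounded. The same step leads from (45) to (46) in the arXiv version of
\cite{EKK}. What survives for the original rule is the case $\epsilon=\delta$,
$\sigma=0$ of Theorem~\ref{thm:main}: under \eqref{smallgain}, $V(t)\le MV(0)$ for
all $t\ge0$.
\end{rem}

If the controller may store $V(0)$ and use the elapsed time, no restriction on
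$\beta$ is needed. In particular, the next result covers all the parameters
allowed in Claim~\ref{claim}.

\begin{cor}\label{cor:cap}
Assume \eqref{standing}, and let $\epsilon\in(0,\delta)$ and $\beta,L>0$ be
arbitrary. Replace \eqref{rule} by
\[
t_{j+1}=\inf\Bigl\{t>t_j:\ |d(t)|>
\min\bigl\{\beta\kappa(V(t)+V(t_j)),\ Le^{-(\delta-\epsilon)t}V(0)\bigr\}\Bigr\}.
\]
Then, for each datum in $\HH$, the closed loop has a unique global solution, with
a dwell time independent of the datum, and \eqref{decay} holds with
$M=\norm{\Pi^{-1}}(C\norm\Pi+\vartheta L)$.
\end{cor}

\begin{proof}
Choose $\tau>0$ such that $\omega(s)\le\beta\kappa$ and $Me^{\nu s}\omega(s)\le L$
on $[0,\tau]$. On any interval $[0,T]$ reached with finitely many events, the rule
gives $D\le LV(0)$, so \eqref{decay} holds there by \eqref{iss}. In particular
$V(t_j)\le Me^{-\nu t_j}V(0)$. Lemma~\ref{lem:dwell} then shows that neither
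threshold is exceeded on $(t_j,t_j+\tau]$. Thus $t_{j+1}\ge t_j+\tau$, and the
step-by-step construction covers $[0,\infty)$.
\end{proof}

\section{Counterexamples}\label{sec:counter}
A single family of explicit solutions disproves Claim~\ref{claim} and shows that
both corrections in Theorem~\ref{thm:main} are needed. The idea is that a high
sine mode contributes fully to $V(0)$ but very little to the feedback.

\begin{theorem}\label{thm:counter}
Assume \eqref{standing}, let $\beta>0$, and consider the closed loop \eqref{fhn},
\eqref{control}, \eqref{rule}.
\begin{enumerate}
\item[(i)] If $\sigma=0$, there is a smooth datum for which no event occurs after
$t_0$ and $X(t)$ converges to a nonzero equilibrium. In particular,
Claim~\ref{claim} is false.
\item[(ii)] If $0<\sigma<\delta-\epsilon$, there is no $M$ such that \eqref{decay}
holds for all data.
\item[(iii)] Fix $a,\delta,\lambda,\beta$ and the product $\rho\gamma$. If
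$\gamma$ is large enough, then a datum as in \textup{(i)} exists for every
$\sigma\ge0$. Consequently, $\vartheta$ cannot be replaced by $\vartheta_0$ in
Theorem~\ref{thm:main}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k_m=\int_0^1k(1,y)\phi_m(y)\,dy$. Then $k_m\to0$. Infinitely many $k_m$ are
nonzero, since a finite sine sum vanishes at $y=1$ and $k(1,1)\ne0$. We consider
only indices $m\ge2$ with $k_m\ne0$. As $k\le0$ and $h\ge0$, we have $KX_*\le0$,
so we may define
\[
q_m=\frac{k_m}{1-KX_*}\ne0,\qquad X(0)=q_mX_*+(\phi_m,0).
\]
Then $KX(0)=q_m$, and $V(0)\to1$ as $m\to\infty$.

The plane spanned by $(\phi_m,0)$ and $(0,\phi_m)$ is invariant under $A$. By
\eqref{hold} and \eqref{energy}, the solution with the control held at $q_m$ is
therefore
\[
X(t)=q_mX_*+\bigl(\xi(t)\phi_m,\eta(t)\phi_m\bigr),\qquad
\xi(t)^2+\tfrac\rho\gamma\eta(t)^2\le e^{-2at}.
\]
It converges to $q_mX_*\ne0$. Along it, $d(t)=k_m(1-\xi(t))$. Moreover, the first
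sine coefficients of $v(t)$ and $w(t)$ are $q_mh_1$ and
$\frac\gamma\delta q_mh_1$, where $h_1=\int_0^1h\phi_1\,dx>0$. Hence, for all
$t\ge0$,
\begin{equation}\label{example}
|d(t)|\le2|k_m|,\qquad V(t)\ge c_*|k_m|,\qquad\text{where}\quad
c_*=\frac{(1+\gamma/\delta)\,h_1}{1-KX_*}>0.
\end{equation}

(i) For large $m$ we have $2|k_m|\le\beta\kappa V(0)$. By \eqref{example}, the set
in \eqref{rule} is empty for $j=0$, so the solution above is the closed-loop
solution.

(ii) For large $m$, define $T_m>0$ by $\beta\kappa e^{-\sigma T_m}V(0)=2|k_m|$.
Then $T_m\to\infty$. By \eqref{example}, $t_1\ge T_m$ and
\[
e^{(\delta-\epsilon)T_m}\,\frac{V(T_m)}{V(0)}
\ge\frac{c_*\beta\kappa}2\,e^{(\delta-\epsilon-\sigma)T_m}\longrightarrow\infty.
\]

(iii) When $\rho\gamma$ is fixed, $k$, $\Pi$, $h$ and $KX_*$ do not depend on
$\gamma$. Thus $c_*\beta\kappa\ge2$ for large $\gamma$. Then \eqref{example} gives
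$|d(t)|\le\beta\kappa V(t)$ for all $t$, and no event occurs, whatever $\sigma$
is. On the other hand, \eqref{oldtheta} involves $\rho$ and $\gamma$ only through
their product. So if $2\beta\vartheta_0\kappa\norm{\Pi^{-1}}<1$ holds for one
value of $\gamma$, it holds for all of them.
\end{proof}

\end{document}
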